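# Real-Time Deterministic Pushdown Automata: Elementary Bounds for Equivalence and for Learning with Characteristic Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that receives characteristic examples and asks only membership queries must itself find the strings on which competing hypotheses differ. For deterministic pushdown automata, the known bounds on the length of such strings are towers of exponentials of unbounded height. We prove an elementary bound for real-time automata, that is, automata without ε-transitions. Two inequivalent real-time deterministic pushdown automata differ on a string whose length is at most four-fold exponential in a polynomial of their size. This holds for acceptance by final state and by empty stack, with no restriction on the number of states or turns. Hence their equivalence problem is elementary, and they can be learned exactly from characteristic examples and membership queries in elementary time. Every deterministic learner needs exponentially long queries for this class.

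## 1 Introduction

Membership queries become much more useful when the learner also receives examples that exercise every part of the target. Angluin [Ang81] showed this for finite automata. Sakamoto [Sak95] formulated such a model for grammars, under the name of *characteristic examples*, and applied it to parenthesis languages. Learners of the same kind are known for regular tree languages [BM07] and for simple deterministic languages [TTWT04].

Sakamoto asked which other classes of context-free languages can be learned in this model. The model has no equivalence queries. If two different targets fit the same examples, the learner must query a string that separates them. Its running time is therefore at least the length of a shortest such string. Bounding this length is also a central difficulty of the equivalence problem for deterministic pushdown automata.

For real-time automata, equivalence was proved decidable by Oyamaguchi, Honda and Inagaki [OHI80] under empty-stack acceptance, and by Romanovskii [Rom86] and Oyamaguchi [Oya87] in general. Sénizergues [Sén01] removed the real-time assumption. Stirling [Sti02] obtained a primitive recursive bound, which is a tower of exponentials whose height grows with the automata; see also [Jan14]. Much better bounds are known for simple grammars [HJM96], one-counter automata [BGJ13], and automata with a fixed number of turns [Sén03]. To our knowledge, no elementary bound was known for real-time automata; the gap is discussed in [BGJ13].

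We prove such a bound. A shortest string separating two real-time automata has at most four-fold exponential length (Theorem 1). Consequently the class is learnable in Sakamoto's model in elementary time (Theorem 2). The class contains the parenthesis languages and the simple deterministic languages, and its strings need not show where the stack grows or shrinks. Our theorems do not cover automata with ε-transitions.

Several of our tools have precedents. Configurations are treated as power series in [Sén01]. Comparing configurations along shortest popping words goes back to [KH66] and underlies the balancing steps of [Sén01, Sti02]. Linear algebra over noncommutative rings is applied to equivalence in [HK91, Sén03], and redundant stack segments are deleted in [Val75]. The main new step is to run Schützenberger's dimension argument [Sch61] over a valuation ring. It then bounds where the *shortest* discrepancy in an infinite family occurs. This replaces the nested pigeonhole argument responsible for the tower.

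Section 3 relates learning to separation, and Section 4 gives the learner. Section 5 proves the bound and derives both theorems.

## 2 Preliminaries

A *real-time deterministic pushdown automaton*, from now on an *automaton*, has finite sets $Q,\Gamma,\Sigma$ of states, stack symbols and letters, an initial state, and an initial stack symbol. Its transitions have the form
$$pX\xrightarrow{a}q\gamma\qquad(p,q\in Q,\ X\in\Gamma,\ a\in\Sigma,\ \gamma\in\Gamma^*,\ |\gamma|\le2),$$
with at most one transition for each $(p,X,a)$. The top of the stack is on the left. Longer words $\gamma$ can be eliminated at polynomial cost by using their nonempty suffixes as stack symbols.

The *mode* of a configuration is its state together with its top symbol, or with $\varepsilon$ if the stack is empty. Some modes are accepting. A string is accepted if the automaton reads all of it and ends in an accepting mode. This includes acceptance by final state and by empty stack. The *size* of an automaton is $|Q|+|\Gamma|+|\Sigma|$. A string *separates* two automata if exactly one of them accepts it.

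Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. A function is *elementarily bounded* if it is at most $\exp_k$ of a polynomial, for a fixed $k$.

A *series* is an element of the ring $\mathbb Q\langle\!\langle\Sigma\rangle\!\rangle$ of formal power series in the noncommuting letters of $\Sigma$. Its *order*, $\operatorname{ord}f$, is the least length of a word with nonzero coefficient, with $\operatorname{ord}0=\infty$. The coefficient of $u$ in $w^{-1}f$ is the coefficient of $wu$ in $f$. We have
$$\operatorname{ord}(f+g)\ge\min(\operatorname{ord}f,\operatorname{ord}g),\qquad \operatorname{ord}(fg)=\operatorname{ord}f+\operatorname{ord}g,\qquad \operatorname{ord}(w^{-1}f)\ge\operatorname{ord}f-|w|.$$

## 3 Characteristic Examples

### 3.1 Definition and proposition

In [Sak95], the examples together use every rule of the target grammar. We use the corresponding notion for automata.

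**Definition 1** A finite set $P\subseteq L(A)$ is a *set of characteristic examples* of $A$ if every transition that occurs in some accepting run of $A$ occurs in the run on some member of $P$. Its size is $\|P\|=\sum_{w\in P}(|w|+1)$.

A *learner* is a deterministic algorithm that receives any such set $P$, asks membership queries for $L(A)$, and outputs an automaton for $L(A)$.

**Proposition 1** An automaton of size $n$ has a set of characteristic examples of size $2^{\mathrm{poly}(n)}$. Conversely, if $P$ is such a set for $A$, then $L(A)$ is accepted by an automaton of size at most $4\|P\|+2$ over the letters occurring in $P$.

**Proof.** The accepted strings whose runs use a given transition are generated by a context-free grammar of polynomial size. If there is such a string, there is one of length $2^{\mathrm{poly}(n)}$. Take one for each transition.

For the converse, delete the transitions not used by $P$. This does not change the language. Each transition reads a letter, so at most $\|P\|$ remain. They involve at most $\|P\|+1$ states, $2\|P\|+1$ stack symbols and $\|P\|$ letters. $\square$

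### 3.2 Separation problem

**Proposition 2** Suppose that a learner asks only queries of length at most $F(\|P\|)$, where $F$ is nondecreasing.

1. Any two inequivalent automata of size at most $n$ are separated by a string of length at most $\max(s,F(s))$, where $s=2^{\mathrm{poly}(n)}$.
2. $F(3k+5)\ge2^{k+1}$ for every $k\ge 0$.

**Proof.** (1) Let $P$ be the union of the sets given by Proposition 1. If no member of $P$ separates the automata, then $P$ is a set of characteristic examples of both. The learner produces different outputs for them, so one of its queries separates them.

(2) Use one state, initial stack symbol $Z$, and transitions
$$Z\xrightarrow{b_i}X_iY\ \ (0\le i\le k),\qquad X_i\xrightarrow{a}X_{i-1}X_{i-1}\ \ (1\le i\le k),\qquad X_0\xrightarrow{a}\varepsilon.$$
All modes accept except the one with top symbol $Y'$. Form one automaton by adding $Z\xrightarrow{b}X_kY$, and another by adding $Z\xrightarrow{b}X_kY'$. The set $\{b,b_0a,\dots,b_ka\}$ has size $3k+5$ and is characteristic for both. The only separating string is $ba^{2^{k+1}-1}$. $\square$

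Thus polynomial time is impossible, and elementary time requires an elementary bound on separating strings.

## 4 Learning Algorithm

Let $\mathrm{sep}(s)$ be the explicit bound for automata of size at most $s$ that is obtained in the proof of Theorem 1 below. The learner compares the possible targets one at a time.

```
Procedure L
Input:  a set P of characteristic examples
Output: an automaton for the target language
begin
  s := 4||P|| + 2;
  list all automata A_1, ..., A_r of size at most s
       over the letters occurring in P;
  A := A_1;
  for i := 2 to r do
    if some string w with |w| <= sep(s) separates A and A_i then
      ask a membership query for one such w;
      if the answer agrees with A_i then A := A_i;
  output A;
end
```

Table 1: The procedure $\mathcal L$

Its correctness depends on the fact that strings longer than $\mathrm{sep}(s)$ need not be examined.

## 5 Correctness and Complexity

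### 5.1 Heads and forms

Fix two automata and take their disjoint union, over the union of their input alphabets. Add a rejecting sink state and a stack symbol $\bot$. The mode $(q,\bot)$ accepts if and only if $(q,\varepsilon)$ did. Every missing transition, including every transition on $\bot$, goes to the sink and leaves the stack unchanged.

From now on a *stack* is an infinite word in $\Gamma^*\bot^\omega$. For a configuration $\alpha$, let $\alpha\cdot w$ be the configuration reached by reading $w$, and let $[\alpha]$ be the sum of the words accepted from $\alpha$. Then $w^{-1}[\alpha]=[\alpha\cdot w]$.

Let $n\ge2$ bound $|Q|$, $|\Gamma|$ and $|\Sigma|$ in the combined automaton. Put
$$m=2^{n^3},\qquad W=(4m^2)^{n+1},\qquad H=3mW,\qquad R=n^{5nmH},\qquad D=n^{6R}.$$

A *head* is a word $\omega=p\gamma\in Q\Gamma^*$, and its length is $|\omega|=|\gamma|$. A run from a head uses only the finite stack $\gamma$, and cannot continue once this is empty. Define two kinds of series.

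- $E(\omega,s)$ is the sum of the words leading from $\omega$ to the empty stack in state $s$.
- $B(\omega)$ is the sum of the words leading from $\omega$ to an accepting mode with nonempty stack.

A state $s$ is an *exit* of $\omega$ if $E(\omega,s)\ne0$. For series $y_s$ indexed by the exits, put
$$\omega\langle y\rangle=B(\omega)+\sum_sE(\omega,s)\,y_s.$$
The following facts come directly from the definitions.

- $[\omega\sigma]=\omega\langle([s\sigma])_s\rangle$ and $pX\gamma\langle y\rangle=pX\langle(s\gamma\langle y\rangle)_s\rangle$.
- If $|\omega|\ge1$, then $\operatorname{ord}E(\omega,s)\ge1$.
- If $pX\xrightarrow{a}q\gamma$, then $a^{-1}(pX\langle y\rangle)=q\gamma\langle y\rangle$.
- If a run leads from $\omega$ to $\omega'$, then every exit of $\omega'$ is an exit of $\omega$.

For each exit $s$ of $pX$, fix a shortest word $u(pX,s)$ of $E(pX,s)$. It consists of one letter followed by at most two shorter words that are shortest for other triples. There are at most $n^3$ triples, so $1\le|u(pX,s)|\le m$. Hence each exit of a head $\omega$ is reached by a word of length at most $m|\omega|$.

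For a series $g$, define
$$\rho_{pX}(g)=g-pX\langle(u(pX,s)^{-1}g)_s\rangle.$$

**Lemma 1** Write $u_s=u(pX,s)$.

1. For all series $f,g$, we have $\operatorname{ord}(\rho_{pX}(g)-\rho_{pX}(f))\ge\operatorname{ord}(g-f)$.
2. If $f=pX\langle y\rangle$, then $u_s^{-1}f=y_s$ and $\operatorname{ord}\rho_{pX}(g)\ge\operatorname{ord}(g-f)$.
3. If moreover $\ell=\operatorname{ord}(g-f)$ is finite, then either $\operatorname{ord}\rho_{pX}(g)=\ell$, or $\operatorname{ord}(u_s^{-1}g-y_s)<\ell$ for some exit $s$.

**Proof.** We have
$$g-f=\rho_{pX}(g)-\rho_{pX}(f)+\sum_sE(pX,s)\,u_s^{-1}(g-f).\tag{1}$$
Since $\operatorname{ord}E(pX,s)=|u_s|$, each term of the sum has order at least $\operatorname{ord}(g-f)$. This proves part 1.

On any word beginning with $u_s$, the run from $pX$ empties its stack exactly after $u_s$, in state $s$. Thus $u_s^{-1}f=y_s$ and $\rho_{pX}(f)=0$, which gives part 2.

If $\operatorname{ord}\rho_{pX}(g)>\ell$, some term of the sum in (1) has order $\ell$. Since $|u_s|\ge1$, part 3 follows. $\square$

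For a stack $\sigma$, let $v(\sigma)$ be the column vector with entries $1$ and $[q\sigma]$, $q\in Q$. For each $\theta\in\Gamma^*$, the series $B(q\theta)$ and $E(q\theta,s)$ give a matrix $M_\theta$ with
$$v(\theta\sigma)=M_\theta\,v(\sigma),\qquad M_{\theta\theta'}=M_\theta M_{\theta'}.$$
A *form* is a row vector $f$ of series. Its value on $\sigma$ is $f(\sigma)=f\,v(\sigma)$. Thus $(fM_\theta)(\sigma)=f(\theta\sigma)$.

**Definition 2** For heads $\omega,\omega'$, the *difference* $\Delta[\omega,\omega']$ is the form $\sigma\mapsto[\omega\sigma]-[\omega'\sigma]$. A *balance* is a form $\sigma\mapsto\rho_{pX}([\omega\sigma])$ with $|\omega|=m$. A form is *basic* if it is a balance, or a difference whose two heads have length at most $R$.

A balance is indeed a form, because a word of length at most $m$ can be read from $\omega$ without reading any symbol of $\sigma$.

**Definition 3** We write $f\vdash_c g$ if $\operatorname{ord}g(\eta)\ge\operatorname{ord}f(\eta)-c$ for *every* stack $\eta$.

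If $f\vdash_c g$ and $g\vdash_{c'}h$, then $f\vdash_{c+c'}h$. Also, $f\vdash_c g$ implies $fM_\theta\vdash_c gM_\theta$.

### 5.2 Least orders occur on short paths

**Lemma 2** Consider a directed multigraph with $r$ vertices, whose arcs carry $k\times k$ matrices of series. Fix a start vertex and a column vector $v_0$ of series. For a path $\pi$ from the start with matrices $A_1,\dots,A_i$, put $v_\pi=A_i\cdots A_1v_0$. For every reachable vertex and every row vector $h$ of series, the least order of $hv_\pi$ over the paths to that vertex is attained by a path with fewer than $kr$ arcs.

**Proof.** Let $K$ be the field of rational functions over $\mathbb Q$ in commuting variables $x_{a,i}$, where $a\in\Sigma$ and $i\in\mathbb Z$. Let $\varphi$ be the automorphism with $\varphi(x_{a,i})=x_{a,i+1}$. Let $\mathcal O$ be the ring of power series $\sum_{i\ge0}c_it^i$ over $K$, with multiplication determined by $tc=\varphi(c)t$. The map
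$$a_1a_2\cdots a_j\longmapsto x_{a_1,0}\,x_{a_2,1}\cdots x_{a_j,j-1}\,t^j$$
extends to a ring embedding of our series into $\mathcal O$. It preserves order, because different words give different monomials. We may therefore work over $\mathcal O$.

Every nonzero element of $\mathcal O$ is a power of $t$ times a unit. Hence every right ideal is principal. Moreover, $t\mathcal O=\mathcal Ot$ and $\mathcal O/t\mathcal O=K$.

Regard each $v_\pi$ as a vector in $\mathcal O^{kr}$, supported on the block belonging to the last vertex of $\pi$. Each arc $e$ then acts by a $kr\times kr$ matrix $A_e$. Let $V$ be the right $\mathcal O$-module generated by all $v_\pi$. Let $V_i$ be generated by those with at most $i$ arcs, and put $V_{-1}=0$. Then
$$V_{i+1}=V_0+\sum_eA_eV_i.\tag{2}$$

Every submodule of $\mathcal O^{kr}$ has a generating set of at most $kr$ elements: project onto one coordinate, lift a generator of the resulting right ideal, and apply induction to the kernel. Thus $V/Vt$ is a vector space over $K$ of dimension at most $kr$.

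Each $A_e$ maps $V$ into $V$ and $Vt$ into $Vt$. By (2), the images of $V_{-1},V_0,V_1,\dots$ in $V/Vt$ increase strictly until they become constant. Consequently
$$V=V_{kr-1}+Vt.$$

Place $h$ on the block of the given vertex, and let $\mu$ be the least order in $hV$. It equals the least order of any $hv_\pi$. If $\mu=\infty$, any simple path will do. Otherwise all elements of $hVt$ have order greater than $\mu$. So $\mu$ is attained on $V_{kr-1}$, and hence on one of its generators. $\square$

### 5.3 Descents

Repeated use of Lemma 1 removes symbols from one configuration, while the stack of the other may grow. We show that this growth is redundant, up to a controlled loss of order.

**Definition 4** A *descent* of length $J$ consists of the following.

- A head $p_0X_0\cdots X_{J-1}$ and states $p_1,\dots,p_J$ such that $p_{j+1}$ is an exit of $p_jX_j$. We put $u_j=u(p_jX_j,p_{j+1})$.
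- A head $q\delta$ whose run on $u_0\cdots u_{J-1}$ exists and, at some moment, has at most one symbol on its stack. We denote its last head by $q'\delta'$.

Given a descent and arbitrary stacks $\eta,\tau$, put
$$\alpha_0=p_0X_0\cdots X_{J-1}\eta,\qquad\beta_0=q\delta\tau,\qquad\lambda=\operatorname{ord}([\alpha_0]-[\beta_0]).$$
Let $\alpha_j,\beta_j$ be the configurations reached after reading $u_0\cdots u_{j-1}$. For $e\le|\delta'|$, write $\delta'=\delta^e\delta_e$ with $|\delta_e|=e$.

**Lemma 3** There is a set $\mathcal Z$ of at most $n^{3mH}$ series with the following property. For every descent, every $e$ with $1\le e\le|\delta'|-H$, and every exit $r$ of $q'\delta^e$, there is $Z\in\mathcal Z$ such that, for all $\eta,\tau$,
$$\operatorname{ord}([r\delta_e\tau]-Z)\ge\lambda-m(J+3H).$$

**Proof.** Write $f\equiv g$ if $\operatorname{ord}(f-g)\ge\lambda-m(J+W)$. Then
$$[\alpha_j\cdot w]\equiv[\beta_j\cdot w]\qquad(j\le J,\ |w|\le mW).\tag{3}$$
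Measure heights in the run of $\beta_0$ above $\tau$, and let $h_j$ be the height of $\beta_j$. The height changes by at most one per letter, so $|h_{j+1}-h_j|\le m$.

*Choice of a window.* Consider the last moment at which the height is at most $e$. After that moment the lowest $e$ symbols above $\tau$ are always $\delta_e$. Let $\beta_{j_0}$ be the first of the $\beta_j$ after that moment, so that $h_{j_0}\le e+m$. Let $b\ge j_0$ be least with $h_b\ge e+H$. Then
$$b-j_0\ge W,\qquad h_b<e+2H,\qquad h_j\le h_b\quad(j_0\le j\le b).\tag{4}$$

For $1\le t\le W$, let $S_t$ be the set of exits of $p_{b-t}X_{b-t}\cdots X_{b-1}$. These sets contain $p_b$ and increase with $t$. Among the $n+1$ values $t=(4m^2)^i$, $1\le i\le n+1$, two consecutive ones give the same set. Thus there are $t\ge4m^2$ and $T=4m^2t\le W$ with $S_t=S_T$. Call this set $S$.

Let $\eta_b$ be the stack of $\alpha_b$, and put $x_s=[s\eta_b]$ for $s\in S$. We derive a closed linear system for these series.

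*From the first stack to the second.* Put $e'=h_{b-t}-mt-1$. Then
$$e'\ge h_b-2mt-1\ge e.$$
Write $\beta_{b-t}=\omega\tau'$ with $|\omega|=mt+1$, so that $\tau'$ has height $e'$. For $s\in S$, choose $w_s$ with $|w_s|\le mt$ and $\alpha_{b-t}\cdot w_s=s\eta_b$, by a run from the head $p_{b-t}X_{b-t}\cdots X_{b-1}$. The run from $\omega$ on $w_s$ ends in a head $\omega_s$ of length at most $2W$, whose exits are exits of $\omega$. By (3),
$$x_s\equiv\omega_s\langle([r'\tau'])_{r'}\rangle.\tag{5}$$

*From the second stack back to the first.* Let $j\in[b-T,b-t]$ be least such that the height stays above $e'$ throughout the run from $\beta_j$ to $\beta_{b-t}$. Then $\beta_j=\omega'\tau'$, and every exit of $\omega$ is an exit of $\omega'$. We claim that $m|\omega'|<b-j$.

- If $j=b-T$, then (4) gives $|\omega'|\le h_b-e'\le2mt+1$. Hence $m|\omega'|<T=b-j$.
- If $j>b-T$, the height is at most $e'$ at some moment between $\beta_{j-1}$ and $\beta_j$. Hence $|\omega'|\le m$, and $m|\omega'|\le m^2<t\le b-j$.

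So each exit $r'$ of $\omega$ is reached from $\omega'$ by a word $w'_{r'}$ of length less than $b-j$. This word is too short to empty the head $p_jX_j\cdots X_{b-1}$. It leads from that head to a head $\psi_{r'}$ with $1\le|\psi_{r'}|\le2W$, whose exits lie in $S_{b-j}=S$. By (3),
$$[r'\tau']\equiv\psi_{r'}\langle x\rangle.\tag{6}$$

*Solving the system.* Substituting (6) into (5) gives $x\equiv y+Gx$. The vector $y$ and the matrix $G$ depend only on the heads $\omega_s$ and $\psi_{r'}$. All entries of $G$ have positive order, because the $\psi_{r'}$ are nonempty. Hence $I-G$ has the inverse $\sum_{i\ge0}G^i$, and
$$x\equiv z,\qquad\text{where }z=(I-G)^{-1}y.$$
In particular, $[\beta_b]\equiv[\alpha_b]=x_{p_b}\equiv z_{p_b}$.

The run from $\beta_b$ to $\beta_J$ stays above height $e$. Therefore the given exit $r$ is also an exit of the part of $\beta_b$ above height $e$. By (4), it is reached by a word $w$ of length at most $2mH$, and $\beta_b\cdot w=r\delta_e\tau$. The series $Z=w^{-1}z_{p_b}$ satisfies the required inequality.

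None of these choices depends on $\eta$ or $\tau$. The series $Z$ is determined by two partial maps from $Q$ to heads of length at most $2W$, one state, and one word of length at most $2mH$. The number of possibilities is at most
$$n^{2n(2W+2)}\cdot n\cdot n^{2mH+1}\le n^{3mH}.\qquad\square$$

**Lemma 4** For every descent there are a word $\tilde\delta$ of length at most $R$ and finitely many basic differences $g_i$ such that, for all $\eta,\tau$,
$$\operatorname{ord}g_i(\tau)\ge\lambda-m(J+R),\qquad \operatorname{ord}([q'\delta'\tau]-[q'\tilde\delta\tau])\ge\min_i\operatorname{ord}g_i(\tau).$$
If $|\delta'|\le R$, we may take $\tilde\delta=\delta'$ and no $g_i$.

**Proof.** Colour each position $e$ with $1\le e\le|\delta'|-H$ by the map $r\mapsto Z$ from Lemma 3. The domain of this map is the set of exits of $q'\delta^e$. There are at most $R_0=n^{4nmH}$ colours. Note that $R\ge R_0+H+1$ and $R\ge3H$.

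If $|\delta'|>R$, two positions $e<e'\le R_0+1$ have the same colour. For each $r$ in their common domain, add the basic difference $\Delta[r\delta_{e'},r\delta_e]$ to the list of the $g_i$. Its value on $\tau$ has order at least $\lambda-m(J+3H)$. Now replace $\delta'$ by $\delta^{e'}\delta_e$. This changes $[q'\delta'\tau]$ by a left linear combination of the values just listed.

The remaining positions keep their colours. Their exit sets do not change, since the exit sets at $e$ and $e'$ agree. At and below the deletion, the series attached to exits do not change. Above it, they change by left linear combinations of the listed values. Thus the inequality of Lemma 3 continues to hold, with no further loss. Repeat until the length is at most $R$. $\square$

### 5.4 Lowering the order

Call a stack *shallow* if it has the form $\theta\bot^\omega$ with $|\theta|<D$. Every suffix of a shallow stack is shallow.

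**Lemma 5** Let $f=\Delta[p\gamma,q\delta]$ with $1\le|\gamma|\le3R$. Let $\sigma$ be shallow and let $\ell=\operatorname{ord}f(\sigma)$ be finite. There are a factorization $\sigma=\xi\sigma'$ and a form $g$ such that $fM_\xi\vdash_{5mD}g$ and one of the following holds.

(a) $g=hM_\theta$, with $h$ basic and $|\theta|\le R+|\delta|$. Moreover $\operatorname{ord}g(\sigma')\le\ell$, and the inequality is strict unless $h$ is a balance.

(b) $\delta\ne\varepsilon$, $\xi=\varepsilon$, and $g=\Delta[q'\gamma',p']$ with $1\le|\gamma'|\le R+|\delta|$. Moreover $\operatorname{ord}g(\sigma)<\ell$.

**Proof.** Start with $\alpha_0=p\gamma\sigma$ and $\beta_0=q\delta\sigma$. At stage $j$, the configuration $\alpha_j$ has lost its first $j$ stack symbols and has mode $p_jX_j$. Put $\ell_j=\operatorname{ord}([\alpha_j]-[\beta_j])$. Let $k_j$ be the number of symbols of $\sigma$ that the run of $\beta_0$ has read so far, where a symbol is read when a transition is applied to it. Proceed as follows.

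1. If $j-|\gamma|=k_j$, stop.
2. Otherwise, if $\operatorname{ord}\rho_{p_jX_j}([\beta_j])=\ell_j$, stop.
3. Otherwise, Lemma 1 supplies an exit $p_{j+1}$ such that reading $u(p_jX_j,p_{j+1})$ on both sides gives $\ell_{j+1}<\ell_j$. Go on to stage $j+1$.

Initially $j-|\gamma|<k_j$. The left side increases by one at each stage and the right side never decreases. Thus $j-|\gamma|\le k_j$ throughout. A mode with top symbol $\bot$ has no exits, so the process stops at some stage $J<|\gamma|+D\le4D$.

Write $\sigma=\xi\sigma'$ with $|\xi|=k_J$. Let $\delta''$ be the unread suffix of $\delta$; it is empty if $k_J>0$. Then $\beta_J=q'\delta'\delta''\sigma'$ for some head $q'\delta'$.

The first $J$ symbols of $\alpha_0$, the chosen exits, and the part of $\beta_0$ that has been read form a descent. Since $J\le|\gamma|+k_J$, it remains the same descent when $\sigma'$ is replaced by any stack $\eta$. Apply Lemma 4, and use $m(J+R)\le5mD$. We obtain $\tilde\delta$ and basic differences $g_i$ with
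$$fM_\xi\vdash_{5mD}g_iM_{\delta''},\tag{7}$$
$$\operatorname{ord}([q'\delta'\delta''\eta]-[q'\tilde\delta\delta''\eta])\ge\min_i\operatorname{ord}g_i(\delta''\eta)\qquad\text{for all }\eta.\tag{8}$$

Suppose that $\operatorname{ord}g_i(\delta''\sigma')\le\ell_J$ for some $i$. There are no $g_i$ when $J=0$, so $\ell_J<\ell$. Then (a) holds with $g=g_iM_{\delta''}$.

We may therefore assume that replacing $\delta'$ by $\tilde\delta$ changes $[\beta_J]$ by a series of order greater than $\ell_J$.

If the process stopped by rule 1, then $J\ge1$ and $\alpha_J=p_J\sigma'$. Take $g=\Delta[q'\tilde\delta\delta'',p_J]$. Its value on $\sigma'$ has order $\ell_J<\ell$. For any stack in place of $\sigma'$, reading the words of the descent lowers the order by at most $mJ$. Together with (7) and (8), this gives $fM_\xi\vdash_{5mD}g$. If $\delta''$ is empty, then $g$ is basic and (a) holds. Otherwise (b) holds.

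If the process stopped by rule 2, then $J<|\gamma|+k_J$, so $X_J$ also lies in $\gamma\xi$. Consider
$$\eta\longmapsto\rho_{p_JX_J}([q'\tilde\delta\delta''\eta]).$$
By Lemma 1(1), its value on $\sigma'$ has order $\ell_J\le\ell$. By Lemma 1(1), Lemma 1(2), (7) and (8), its value on any $\eta$ has order at least $\operatorname{ord}f(\xi\eta)-5mD$. Move the next $m$ symbols of $\sigma'$ into $\xi$. As a function of the remaining stack, the expression becomes $hM_\theta$, where $h$ is a balance and $|\theta|=|\tilde\delta\delta''|$. Thus (a) holds. $\square$

**Lemma 6** Let $h$ be basic, let $\sigma$ be shallow, and suppose that $1\le\ell=\operatorname{ord}h(\sigma)<\infty$. There are a factorization $\sigma=\xi\sigma'$, a basic form $h'$ and a word $\theta$ with $|\theta|\le3R$ such that
$$hM_\xi\vdash_{10mD}h'M_\theta,\qquad\operatorname{ord}h'(\theta\sigma')\le\ell.$$
The last inequality is strict unless $h$ is a difference and $h'$ is a balance.

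**Proof.** Suppose first that $h$ is a difference. Move the first symbol of $\sigma$ into both heads. Their lengths are now between $1$ and $R+1$, so Lemma 5 applies. In case (a) we are done. In case (b), apply Lemma 5 to the resulting difference. Its second head is empty, so the second application ends in case (a).

Now let $h$ be a balance. Then
$$h(\sigma)=[\beta]-pX\langle y\rangle,\qquad\beta=\omega\sigma,\quad|\omega|=m,\quad y_s=[\beta\cdot u(pX,s)].$$
Choose a letter $a$ such that $a^{-1}h(\sigma)$ has order $\ell-1$. If $pX\xrightarrow{a}p'\gamma$, then
$$a^{-1}h(\sigma)=[\beta\cdot a]-p'\gamma\langle y\rangle.$$
Apply Lemma 1(3) to the at most two symbols of $\gamma$, stopping if its first alternative occurs. We obtain a series of order less than $\ell$ of one of the shapes
$$\rho_{p''Y}([\beta\cdot w])\quad(|w|\le m+1),\qquad[\beta\cdot w]-[\beta\cdot u(pX,s)]\quad(|w|\le2m+1).$$
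By Lemma 1(2), the same expression, with any stack $\eta$ in place of $\sigma$, has order at least $\operatorname{ord}h(\eta)-|w|$.

Let $\xi$ be the first $3m$ symbols of $\sigma$. As a function of the remaining stack, the first shape is a balance times $M_\theta$ with $|\theta|\le5m$. The second is a difference with heads of length at most $7m\le R$. Both have the required properties. $\square$

### 5.5 The bound

**Theorem 1** Any two inequivalent real-time deterministic pushdown automata of size at most $s$ are separated by a string of length at most $\exp_4(O(s^4))$. Consequently, their equivalence problem is in co-4-NEXPTIME, and in particular is elementary.

**Proof.** Combine the automata as in Section 5.1, with $n=2s+2$. Let $q_0Z_0$ and $q_0'Z_0'$ be their initial heads, and put
$$h_0=\Delta[q_0Z_0\bot,\;q_0'Z_0'\bot].$$
This form is basic. Since $\bot$ is never popped, $h_0M_\theta=h_0$ for all $\theta$. The finite number $N=\operatorname{ord}h_0(\bot^\omega)$ is the length of a shortest separating string.

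*A finite graph.* The vertices are the forms $hM_\theta$ with $h$ basic and $|\theta|\le3R$. Their number $r$ is at most $n^{5R+6}$, so $(n+1)r\le D$. An arc is any triple $(f,\theta,g)$, where $f,g$ are vertices and $\theta\in\Gamma\cup\{\varepsilon\}$. It carries the matrix $M_\theta$. Its *cost* is the least integer $c\ge0$ with $f\vdash_c gM_\theta$, or $\infty$ if there is none. There are at most $D^2$ arcs.

Put $C_i=10mD(D+1)^i$. One of the $D^2+1$ intervals $(C_i,C_{i+1}]$, $0\le i\le D^2$, contains no cost. Let $C$ be its left endpoint, and call an arc *cheap* if its cost is at most $C$. Then
$$\text{every arc of cost at most }(D+1)C\text{ is cheap.}\tag{9}$$

Call $(g,\sigma)$ *reachable* if there is a path of cheap arcs
$$h_0=g_0\xrightarrow{\theta_1}g_1\xrightarrow{\theta_2}\cdots\xrightarrow{\theta_k}g_k=g\qquad\text{with}\qquad\sigma=\theta_k\cdots\theta_1\bot^\omega.$$
Along such a path,
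$$g_i\vdash_{kC}gM_{\theta_k\cdots\theta_{i+1}}\qquad(0\le i\le k).\tag{10}$$

*A least order.* Let $\mu$ be the least order of $h(\sigma)$ over the reachable pairs $(h,\sigma)$ with $h$ basic. Then $\mu\le N$. Choose a pair attaining $\mu$, with $h$ a balance if possible. By Lemma 2, we may keep $h$ and choose its path to have $k<D$ arcs. Then $\sigma$ is shallow, and (10) gives
$$\mu\ge N-DC.\tag{11}$$

*The least order is zero.* Suppose that $\mu\ge1$, and take $\xi,\sigma',h',\theta$ from Lemma 6. We show that $(h'M_\theta,\sigma')$ is reachable. Each arc carries at most one stack symbol, so there are two cases.

- $\xi=\theta_k\cdots\theta_{i+1}$ for some $i$. By (10) and Lemma 6, the arc $(g_i,\varepsilon,h'M_\theta)$ has cost at most $DC+10mD\le(D+1)C$. By (9) it is cheap. Append it to the first $i$ arcs of the path.
- $\xi=\theta_k\cdots\theta_1\bot^j$ for some $j$, and $\sigma'=\bot^\omega$. Multiply (10), with $i=0$, by $M_{\bot^j}$. Since $h_0M_{\bot^j}=h_0$, the same calculation shows that $(h_0,\varepsilon,h'M_\theta)$ is cheap.

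All arcs $(h'M_{\theta'X},X,h'M_{\theta'})$, where $\theta'X$ is a prefix of $\theta$, have cost zero. Following them shows that $(h',\theta\sigma')$ is reachable.

By Lemma 6, either its order is less than $\mu$, or it is a balance attaining $\mu$ although $h$ was not a balance. Both contradict our choice. Hence $\mu=0$, and (11) yields
$$N\le DC\le10mD^2(D+1)^{D^2}.$$
We take the last expression as $\mathrm{sep}(s)$.

The numbers $m,W,H$ are at most $\exp_1(O(n^4))$. Thus $R\le\exp_2(O(n^4))$, $D\le\exp_3(O(n^4))$, and $\mathrm{sep}(s)\le\exp_4(O(s^4))$. To verify inequivalence, guess a string of at most this length and run both automata on it. $\square$

**Theorem 2** The procedure $\mathcal L$ exactly learns the language of any real-time deterministic pushdown automaton from any set $P$ of its characteristic examples. It asks at most $2^{\mathrm{poly}(\|P\|)}$ membership queries and runs in time $\exp_5(\mathrm{poly}(\|P\|))$.

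**Proof.** There are $2^{\mathrm{poly}(\|P\|)}$ candidates, and by Proposition 1 one of them is correct. When it is examined, Theorem 1 shows that either the current automaton is equivalent to it, or a separating string is found and the correct candidate is selected. A correct automaton is never replaced afterwards. Each candidate causes at most one query and one search through the strings of length at most $\mathrm{sep}(4\|P\|+2)$. $\square$

## 6 Concluding Remarks

For real-time deterministic pushdown automata, elementary learnability from characteristic examples and membership queries is equivalent to an elementary bound on separating strings. We have proved this bound, and with it an elementary bound for the equivalence problem.

Two questions remain. The first is the true length of a shortest separating string. Proposition 2 gives a single exponential lower bound, while Theorem 1 gives a four-fold exponential upper bound.

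The second is whether ε-transitions can be allowed. Lemma 2 does not involve real time, and the graph argument of Theorem 1 needs only a statement like Lemma 6. The essential use of real time is in Lemma 3, where a short word cannot empty a long head. With ε-transitions it can, and the linear system in that proof need not determine its solution. We do not know an elementary replacement for that lemma.

## References

[Ang81] Angluin, D. *A note on the number of queries needed to identify regular languages.* Information and Control, 51:76–87, 1981.

[BGJ13] Böhm, S., Göller, S. & Jančar, P. *Equivalence of deterministic one-counter automata is NL-complete.* In Proceedings of STOC 2013, pages 131–140. ACM, 2013.

[BM07] Besombes, J. & Marion, J.-Y. *Learning tree languages from positive examples and membership queries.* Theoretical Computer Science, 382:183–197, 2007.

[HJM96] Hirshfeld, Y., Jerrum, M. & Moller, F. *A polynomial algorithm for deciding bisimilarity of normed context-free processes.* Theoretical Computer Science, 158:143–159, 1996.

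[HK91] Harju, T. & Karhumäki, J. *The equivalence problem of multitape finite automata.* Theoretical Computer Science, 78:347–355, 1991.

[Jan14] Jančar, P. *Equivalences of pushdown systems are hard.* In Proceedings of FoSSaCS 2014, LNCS 8412, pages 1–28. Springer, 2014.

[KH66] Korenjak, A.J. & Hopcroft, J.E. *Simple deterministic languages.* In Proceedings of the 7th Symposium on Switching and Automata Theory, pages 36–46. IEEE, 1966.

[OHI80] Oyamaguchi, M., Honda, N. & Inagaki, Y. *The equivalence problem for real-time strict deterministic languages.* Information and Control, 45:90–115, 1980.

[Oya87] Oyamaguchi, M. *The equivalence problem for real-time DPDAs.* Journal of the ACM, 34:731–760, 1987.

[Rom86] Romanovskii, V.Yu. *Equivalence problem for real-time deterministic pushdown automata.* Cybernetics, 22:162–175, 1986.

[Sak95] Sakamoto, H. *Language learning with characteristic examples and membership queries.* Technical Report RIFIS-TR-CS-108, Kyushu University, 1995.

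[Sch61] Schützenberger, M.P. *On the definition of a family of automata.* Information and Control, 4:245–270, 1961.

[Sén01] Sénizergues, G. *L(A) = L(B)? Decidability results from complete formal systems.* Theoretical Computer Science, 251:1–166, 2001.

[Sén03] Sénizergues, G. *The equivalence problem for t-turn DPDA is co-NP.* In Proceedings of ICALP 2003, LNCS 2719, pages 478–489. Springer, 2003.

[Sti02] Stirling, C. *Deciding DPDA equivalence is primitive recursive.* In Proceedings of ICALP 2002, LNCS 2380, pages 821–832. Springer, 2002.

[TTWT04] Tajima, Y., Tomita, E., Wakatsuki, M. & Terada, M. *Polynomial time learning of simple deterministic languages via queries and a representative sample.* Theoretical Computer Science, 329:203–221, 2004.

[Val75] Valiant, L.G. *Regularity and related problems for deterministic pushdown automata.* Journal of the ACM, 22:1–10, 1975.
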